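# SPSA-based Consensus for Tracking: Counterexamples and a Short Proof of a Corrected Bound under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Granichin, Erofeeva, Ivanskiy and Jiang stated a mean-square tracking bound for a consensus algorithm based on simultaneous perturbation stochastic approximation (SPSA). This paper shows that their theorem is false as stated. Under its hypotheses the error can tend to infinity, and the stated bound fails even for noise-free quadratic losses. A corrected bound of the same algebraic form is then given a short, self-contained proof. It has different constants and step-size conditions, and it requires quadratic growth of the sum of the losses and one further moment of the perturbations. It covers smooth convex local losses with a common drifting minimizer, random directed graphs that are strongly connected on average, noisy channels, and bounded observation noise independent of the perturbations. For translated losses, quadratic growth is shown to be necessary for an error that is linear in the drift as the perturbations vanish.**

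***Index Terms*—Distributed tracking, consensus algorithm, SPSA, unknown-but-bounded disturbances, quadratic growth, counterexample.**

## I. Introduction

A sensor network can often follow a moving parameter that none of its members can identify alone. If the sensors observe only noisy values of their losses, they can estimate gradients by SPSA [2], which uses two measurements in any dimension. With a constant step-size, SPSA tracks the minimizer of a strongly convex functional under bounded noise [3]. Granichin, Erofeeva, Ivanskiy and Jiang [1] combined it with the local voting protocol of [4]. Their main result, Theorem 1 of [1], asserts an explicit asymptotic error bound without strong convexity.

Weighted variants of that algorithm appear in [5], [6]; their proofs are not examined here. Other distributed gradient-free methods have been studied for static problems on random networks [7] and under adversarial noise [8]. Recent results for time-varying problems [9], [10] concern different algorithms and assume that every local loss is strongly convex. I know of no earlier correction of the theorem in [1].

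*Contributions.* The aim of this work was a simpler proof of that theorem at full strength. **This cannot be achieved, because the theorem is false** (Proposition 1). In its place, Theorem 1 below gives a corrected, nonasymptotic bound. Its main additional hypothesis is quadratic growth of the *sum* of the losses. Theorem 2 shows that, for translated losses, a conclusion like that of [1] forces this hypothesis.

The proof of Theorem 1 uses one norm and one expansion of the SPSA estimate. Drift and channel noise are merged with that estimate into a single vector, about which only two inequalities are needed. This replaces the nested conditioning, the term-by-term estimates and the external recursion lemma of [1].

Several ingredients are borrowed. The cancellation of arbitrary noise by randomization and the form of the final scalar recursion come from [1], [3]. The weighted norm and connectivity constant for directed graphs are standard; see [11]. The principle that a consensus term turns growth of a sum into coercivity for the whole network appears in [12] and [13, Prop. 3.2], and is related to the cooperative information condition of [14]. An inequality similar to (18) below appears in [15, Lemma 5].

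Sections II and III fix the notation and the problem. Section IV states the results, and Section V works out the counterexamples. Both theorems are proved in the Appendix.

## II. Preliminaries

Let $\{\mathcal F_t\}$ be the filtration describing the history up to time $t$, and let $\mathbb E_{\mathcal F_t}$ denote conditional expectation. Unmarked norms and inner products are Euclidean.

### A. Graphs and Weighted Norms

There are $n\ge2$ sensors. A nonnegative matrix $B=[b^{i,j}]$ with zero diagonal defines a directed graph in which $i$ hears $j$ when $b^{i,j}>0$. Its Laplacian acts on $\mathbf z=\mathrm{col}(\mathbf z^1,\dots,\mathbf z^n)$, $\mathbf z^i\in\mathbb R^d$, by
$$(\mathcal L(B)\mathbf z)^i=\sum_j b^{i,j}(\mathbf z^i-\mathbf z^j).$$

Let the graph of $B_{av}$ be strongly connected. By the Perron–Frobenius theorem, its $n\times n$ Laplacian matrix has a left null vector $p$ with positive entries. Normalize it by $\min_i p_i=1$ and put
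$$N=\sum_i p_i,\qquad \langle\mathbf y,\mathbf z\rangle_p=\sum_i p_i\langle\mathbf y^i,\mathbf z^i\rangle .$$
Write $\mathbf z^i=\mathbf m+\mathbf z^i_\perp$, where $\mathbf m=N^{-1}\sum_i p_i\mathbf z^i$ is the weighted mean. Then
$$\|\mathbf z\|^2\le\|\mathbf z\|_p^2=N\|\mathbf m\|^2+\|\mathbf z_\perp\|_p^2. \tag{1}$$
The choice of $p$ gives $\sum_{i,j}p_ib_{av}^{i,j}(\|\mathbf z^i\|^2-\|\mathbf z^j\|^2)=0$, and hence
$$\langle\mathbf z,\mathcal L(B_{av})\mathbf z\rangle_p=\frac12\sum_{i,j}p_ib_{av}^{i,j}\|\mathbf z^i-\mathbf z^j\|^2\ge\lambda\|\mathbf z_\perp\|_p^2. \tag{2}$$
Here $\lambda$ denotes the best constant. It is positive because the middle expression depends only on $\mathbf z_\perp$ and, by connectivity, vanishes only when $\mathbf z_\perp=0$. For symmetric $B_{av}$ we have $p_i=1$ and $N=n$, and $\lambda$ is the second smallest Laplacian eigenvalue.

### B. Cost Constraints

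The communication cost of sensor $i$ is $\deg_i^+(B)=\sum_j b^{i,j}$. For random matrices $B_t$, the averaged cost constraint of [1] is
$$\mathbb E\max_i\deg_i^+(B_t)\le Q. \tag{3}$$

## III. Distributed Tracking

### A. Time-varying Mean-risk Functional

At time $t$, sensor $i$ selects $\mathbf x_t^i\in\mathbb R^d$ and observes
$$y_t^i=f^i_{\xi_t}(\mathbf x_t^i)+v_t^i,$$
where $\xi_t$ is an uncontrolled disturbance and $v_t^i$ is noise. Either may be deterministic. Using the conditional law of $\xi_t$, define
$$F_t^i(\mathbf x)=\mathbb E_{\mathcal F_{t-1}}f^i_{\xi_t}(\mathbf x),\qquad \bar F_t=\sum_iF_t^i .$$
The task is to follow an $\mathcal F_{t-1}$-measurable minimizer $\theta_t$ of $\bar F_t$. The starting point $\theta_0$ is nonrandom.

### B. Communication Model

Sensor $i$ holds an $\mathcal F_t$-measurable estimate $\widehat\theta_t^i$. The links at time $t$ are given by a random matrix $B_t$. When $b_t^{i,j}>0$, sensor $i$ receives $\tilde\theta_t^{i,j}=\widehat\theta_t^j+\mathbf w_t^{i,j}$, where $\mathbf w_t^{i,j}$ is channel noise.

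## IV. Main Result

### A. The Algorithm

Fix nonrandom initial estimates, gains $\alpha,\gamma>0$, and numbers $\beta_k^\pm\ge0$ with $\beta_k=\beta_k^++\beta_k^->0$. Suppose that
$$\tilde\beta=\sup_k\frac1{\beta_k},\qquad \bar\beta=\sup_k\frac{(\beta_k^+)^2+(\beta_k^-)^2}{\beta_k}$$
are finite. Given random perturbations $\Delta_k^i$ and kernels $\mathbf K_k^i:\mathbb R^d\to\mathbb R^d$, the algorithm is
$$
\begin{aligned}
&\mathbf x_{2k}^i=\widehat\theta_{2k-2}^i+\beta_k^+\Delta_k^i,\qquad \mathbf x_{2k-1}^i=\widehat\theta_{2k-2}^i-\beta_k^-\Delta_k^i,\qquad \widehat\theta_{2k-1}^i=\widehat\theta_{2k-2}^i,\\
&\mathbf s_k^i=\beta_k^{-1}(y_{2k}^i-y_{2k-1}^i)\,\mathbf K_k^i(\Delta_k^i),\\
&\widehat\theta_{2k}^i=\widehat\theta_{2k-1}^i-\alpha\mathbf s_k^i-\alpha\gamma\sum_jb_{2k-1}^{i,j}\big(\widehat\theta_{2k-1}^i-\tilde\theta_{2k-1}^{i,j}\big).
\end{aligned}\tag{4}
$$
The consensus term has the sign used in formula (9) of [1] and in the proof there. Formula (8) of [1] prints the opposite sign. The counterexamples below work with either sign.

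### B. Assumptions

The following conditions are imposed for all indices and all $\mathbf x\in\mathbb R^d$.

**1:** Each $F_t^i$ is convex and is minimized at $\theta_t$.

**2:** Each $f_\xi^i$ has an $M$-Lipschitz gradient, where $M>0$.

**3:** $\mathbb E\|\nabla f_{\xi_t}^i(\theta_t)\|^2\le g_2^2$.

**4:** $\mathbb E\|\theta_t-\theta_{t-1}\|^2\le\delta^2$, and
$$\mathbb E_{\mathcal F_{2k-2}}|f^i_{\xi_{2k}}(\mathbf x)-f^i_{\xi_{2k-1}}(\mathbf x)|^2\le\delta^2\big(g_0^2+g_1^2\|\mathbf x-\theta_{2k-2}\|^2\big).$$

**5:** $B_t$ is independent of $\mathcal F_{t-1}$ and has mean $B_{av}$, whose graph is strongly connected. Also, $\mathbb E\sum_j(b_t^{i,j})^2\le Q^2/(n-1)$.

**6:** The differences $\tilde v_k^i=v_{2k}^i-v_{2k-1}^i$ satisfy $\mathbb E(\tilde v_k^i)^2\le c_v^2$.

**7:** For each $t$, the vectors $\mathbf w_t^{i,j}$ are centered, mutually independent, and jointly independent of $(\mathcal F_{t-1},B_t)$. They satisfy $\mathbb E\|\mathbf w_t^{i,j}\|^2\le\sigma_w^2$.

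**8:** $\Delta=\Delta_k^i$ is independent of $(\mathcal F_{2k-2},\xi_{2k-1},\xi_{2k},\tilde v_k^i)$, and $\mathbf K=\mathbf K_k^i(\Delta)$ satisfies
$$\mathbb E\mathbf K=0,\qquad \mathbb E\,\mathbf K\Delta^{\mathrm T}=\mathrm I_d,\qquad \mathbb E\|\mathbf K\|^2\|\Delta\|^{2q}\le c_\Delta^{2q+2}\quad(q=0,1,2).$$

**9 (quadratic growth):** For a constant $\rho>0$,
$$\bar F_t(\mathbf x)-\bar F_t(\theta_t)\ge\rho\|\mathbf x-\theta_t\|^2 .$$

Assumptions 1–8 follow those of [1], with unused conditions omitted and independence understood jointly, as in the proof there. Assumption 8 differs in two further respects.

- Formula (10) of [1] literally prescribes the all-ones matrix for $\mathbb E\,\mathbf K\Delta^{\mathrm T}$, whereas its gradient computation needs $\mathrm I_d$. The two agree in Section V, where $d=1$.
- The moment with $q=2$ is not listed in [1], but it must be finite. For $f(x)=x^2/2$, $\beta_1^-=0$, zero initial estimates and no noise, one gets $\widehat\theta_2^i=-\alpha\beta_1\Delta^2\mathbf K/2$.

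Independent random signs as coordinates of $\Delta$, with $\mathbf K=\Delta$, satisfy the moment conditions with $c_\Delta=\sqrt d$.

Assumption 9 has no counterpart in [1]. It does not require any sensor to identify $\theta_t$ alone. For example, it holds with $\rho=1$ if $d=n$ and $F_t^i(\mathbf x)$ is the square of the $i$-th coordinate of $\mathbf x-\theta_t$.

### C. Accuracy of the Estimates

Define
$$\mathbf e_k=\mathrm{col}\big(\widehat\theta_{2k}^1-\theta_{2k},\dots,\widehat\theta_{2k}^n-\theta_{2k}\big),\qquad R_k=\sqrt{\mathbb E\|\mathbf e_k\|^2}.$$
Under its Assumptions 1–8 and its step-size conditions (11)–(12), Theorem 1 of [1] asserts the cost constraint (3) and the bound
$$\limsup_kR_k\le L^\circ=\frac{h^\circ+\sqrt{(h^\circ)^2+l^\circ\mu^\circ}}{\mu^\circ}. \tag{5}$$
The circle marks the constants of [1], which are evaluated in Section V.

**Proposition 1:** Each of the following occurs for some two-sensor problem that satisfies all hypotheses of Theorem 1 of [1].

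a) $R_k\to\infty$, although the losses are strictly convex and there is no noise.

b) The losses are strongly convex quadratics, there is no noise, and $\lim_kR_k>L^\circ$. The ratio of the two sides can be arbitrarily large.

c) The cost constraint (3) fails.

To state the corrected result, let $c_m$ be any constant such that
$$\mathbb E\|\mathcal L(B_t)\mathbf z\|_p^2\le c_m\|\mathbf z\|_p^2\quad\text{for all $t$ and all nonrandom $\mathbf z$}. \tag{6}$$
One exists by Assumption 5. Applying (2) and (6) to a nonzero $\mathbf z=\mathbf z_\perp$ shows that $\lambda^2\le c_m$. Put
$$\tau=\frac{\alpha\gamma c_m}{2\lambda},\qquad c_\tau=\frac{1+\tau}{1-\tau},\qquad \kappa=\rho\min\Big\{\frac1N,\ \frac{\gamma\lambda(1-\tau)}{NM+\rho}\Big\},$$
$$c_1=c_\Delta\tilde\beta\delta g_1+c_\Delta^2M,\qquad c_2=\sqrt N\Big(\frac{2\delta}\alpha+2M\delta+\frac12Mc_\Delta^3\bar\beta\Big),$$
$$c_3=c_2+\sqrt N\Big(c_\Delta\tilde\beta(c_v+\delta g_0)+c_\Delta^2(g_2+2M\delta)+\frac{\gamma Q\sigma_w}{\sqrt{n-1}}\Big).$$

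**Theorem 1:** Let Assumptions 1–9 hold, and suppose that
$$\alpha\gamma<2\lambda/c_m,\qquad \mu:=\kappa-\alpha c_\tau c_1^2>0. \tag{7}$$
Set $h=c_2+\alpha c_\tau c_1c_3$ and $l=\alpha c_\tau c_3^2$. Then, for every $k\ge0$, algorithm (4) satisfies
$$R_k^2\le\bar L^2+\Big(1-\frac{\alpha\mu}2\Big)^k\|\mathbf e_0\|_p^2,\qquad \bar L=\frac{h+\sqrt{h^2+l\mu}}\mu. \tag{8}$$
In particular, $\limsup_kR_k\le\bar L$. The costs satisfy
$$\max_i\mathbb E\deg_i^+(B_t)\le Q,\qquad \mathbb E\max_i\deg_i^+(B_t)\le\sqrt n\,Q .$$

The next result is a converse for losses that move by translation.

**Theorem 2:** Let $\varphi^1,\dots,\varphi^n$ be convex, with $M$-Lipschitz gradients and $\min\varphi^i=\varphi^i(0)=0$. Fix $\alpha,\gamma>0$, the initial estimates, and graphs and perturbations satisfying Assumptions 5 and 8. For $\nu\in\mathbb R^d$ and $\beta>0$, run (4) without noise, with
$$\xi_t=t,\qquad f_t^i(\mathbf x)=\varphi^i(\mathbf x-\theta_t),\qquad \theta_t=-\lceil t/2\rceil\nu,\qquad \beta_k^\pm=\beta .$$
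Write $R(\nu,\beta)=\limsup_kR_k$. Suppose that, for some constant $C$,
$$\limsup_{\beta\to0}R(\nu,\beta)\le C\|\nu\|\quad\text{for every }\nu. \tag{9}$$
Then Assumption 9 holds with $\rho=\big(4\alpha^2M(C+\sqrt n)^2\big)^{-1}$.

*Remarks.* 1. In Theorem 2 one may take $\delta=\|\nu\|$ and $g_0=g_1=g_2=c_v=\sigma_w=0$. The step-size conditions of [1] then involve neither $\nu$ nor $\beta$, and $L^\circ$ tends to a constant multiple of $\|\nu\|$ as $\beta\to0$. Thus (5) can hold throughout such a family only if Assumption 9 does. Conversely, Assumption 9 and (7) imply (9), by Theorem 1.

2. Condition (7) holds for all small $\alpha$ when $\gamma$ is fixed. It also holds for all small $\alpha$ when the product $\alpha\gamma\in(0,2\lambda/c_m)$ is fixed. Section V-D shows that a restriction on $\alpha$ in terms of $\rho$ is unavoidable.

3. Without drift ($\delta=0$), and with $\gamma$ and $\beta_k^\pm$ fixed, $\bar L$ tends to a constant multiple of $\bar\beta$ as $\alpha\to0$. Under Assumptions 1–9, the limiting error can then be made arbitrarily small at any noise level.

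## V. Counterexamples

Parts A–C prove Proposition 1. Unless stated otherwise, take $n=2$, $d=1$, $b_t^{1,2}=b_t^{2,1}=Q=1$, zero initial estimates and no noise. Let the $\Delta_k^i$ be independent uniform signs, and let
$$\mathbf K_k^i(x)=x,\qquad \beta_k^\pm=\tfrac12,\qquad 0<\alpha\le\tfrac1{10},\qquad \gamma=\tfrac1{2\alpha}.$$
Let $\xi_t=t$, $\theta_t=\lceil t/2\rceil$ and $f_t^i(x)=\varphi(x-\theta_t)$, where $\varphi'(0)=0$ and $0\le\varphi''\le1$.

Since $f_{2k}^i=f_{2k-1}^i$, all assumptions of [1], including those omitted above, hold with
$$M=c_\Delta=\delta=1,\qquad g_0=g_1=g_2=c_v=\sigma_w=0,$$
and with weight variance $\sigma_B^2=0$. In the notation of [1],
$$\bar\lambda_2=\bar\lambda_m=2,\qquad c_m^\circ=4,\qquad c_1^\circ=c_2^\circ=2,\qquad c_+=\bar\beta=\tfrac12 .$$
Its step-size conditions become
$$\alpha<\sqrt2-1,\qquad 4(\alpha\gamma)^2-4(1-\alpha)\alpha\gamma+2\alpha^2<0 .$$
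Both hold, since the second reduces to $2\alpha+2\alpha^2<1$.

The value of $\Delta[\varphi(z+\Delta/2)-\varphi(z-\Delta/2)]$ is the same for $\Delta=1$ and $\Delta=-1$. The two estimates therefore stay equal, and the consensus term is always zero. Their common value $x_k=\widehat\theta_{2k}^i$ obeys
$$x_k=x_{k-1}-\alpha\big[\varphi(x_{k-1}-k+\tfrac12)-\varphi(x_{k-1}-k-\tfrac12)\big]. \tag{10}$$

### A. Unbounded Error

Take $\varphi(z)=\sqrt{1+z^2}$. Since $|\varphi'|\le1$, equation (10) gives $|x_k|\le\alpha k$, while $\theta_{2k}=k$. Hence
$$R_k\ge\sqrt2(1-\alpha)k\to\infty .$$

The example locates the main error in [1]. Inequality (16) there uses $\langle\mathbf z,\mathcal L(B_{av})\mathbf z\rangle\ge\bar\lambda_2\|\mathbf z\|^2$ for the full error vector. When all sensors share the same nonzero error, the left side is zero and the right side is positive.

### B. Quadratic Losses

Take $\varphi(z)=z^2/2$. Equation (10) becomes $x_k-k=(1-\alpha)\big(x_{k-1}-(k-1)-1\big)$, so
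$$\lim_kR_k=\sqrt2\,(1-\alpha)/\alpha. \tag{11}$$
The remaining constants of [1] are $c_3^\circ=4\sqrt2+\alpha$, $c_4^\circ=4$ and $c_5^\circ=8/\alpha+9+3\alpha$. They give
$$\mu^\circ=\frac1\alpha-2\alpha-2\alpha^2,\qquad h^\circ=\frac{2\sqrt2}\alpha+\frac92,\qquad l^\circ=\frac8\alpha+9+3\alpha .$$
At $\alpha=1/10$ we have $L^\circ<7.9$, whereas (11) exceeds $12.7$. As $\alpha\to0$, $L^\circ\to4+2\sqrt2$ while (11) diverges. The statement in [1] also contains the alternative definition $\bar\beta=\min_k\beta_k$, which leaves this limit unchanged.

Thus adding Assumption 9 does not rescue the constants of [1]. Theorem 1 above applies with $\rho=1$, $\tau=\frac12$ and $\mu=\frac12-3\alpha$. It gives $\alpha\bar L\to8\sqrt2$, so $\bar L$ has the correct order in $\alpha$.

### C. Communication Cost

Let the weights $b_t^{1,2},b_t^{2,1}$ instead be independent and uniform on $\{0,1\}$, and choose any gains admitted by [1]. Its Assumption 5 holds with $Q=1/\sqrt2$, but
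$$\mathbb E\max_i\deg_i^+(B_t)=3/4>Q .$$
This completes the proof of Proposition 1. □

### D. Step-size Restriction

Return to unit weights. Let $f_\xi^i(x)=\rho x^2/2+\xi x$ with $0<\rho\le1$, where the $\xi_t$ are independent uniform signs, independent of the perturbations. Then $\theta_t=0$. Assumptions 1–9 hold with $M=\delta=g_2=1$, $g_0=0$ and $g_1=\sqrt2$.

For arbitrary $\alpha,\gamma>0$, the mean $m_k$ of the two estimates satisfies
$$m_k=(1-\alpha\rho)m_{k-1}-\frac\alpha2(\xi_{2k}-\xi_{2k-1})\sum_i\widehat\theta_{2k-2}^i\Delta_k^i-\frac\alpha2(\xi_{2k}+\xi_{2k-1}).$$
The three terms are orthogonal in $L^2$, so
$$\mathbb Em_k^2\ge\big((1-\alpha\rho)^2+\alpha^2\big)\mathbb Em_{k-1}^2+\alpha^2/2 .$$
The error diverges whenever $\alpha\ge2\rho$. Step-size conditions that ignore $\rho$ therefore cannot suffice.

## VI. Conclusion

The tracking theorem of [1] fails because consensus cannot reduce an error shared by all sensors. That reduction must come from the losses. Under Assumptions 1–9 and condition (7), quadratic growth of their sum supplies it and yields a corrected bound of the same form. For translated losses, this growth is also necessary in the sense of Theorem 2.

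## References

[1] O. Granichin, V. Erofeeva, Y. Ivanskiy, and Y. Jiang, "Simultaneous perturbation stochastic approximation-based consensus for tracking under unknown-but-bounded disturbances," *IEEE Trans. Autom. Control*, vol. 66, pp. 3710–3717, 2021. Formulas and constants are quoted from the manuscript version.

[2] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, pp. 332–341, 1992.

[3] O. Granichin and N. Amelina, "Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances," *IEEE Trans. Autom. Control*, vol. 60, pp. 1653–1658, 2015.

[4] N. Amelina, A. Fradkov, Y. Jiang, and D. J. Vergados, "Approximate consensus in stochastic networks with application to load balancing," *IEEE Trans. Inf. Theory*, vol. 61, pp. 1739–1752, 2015.

[5] A. Sergeenko, V. Erofeeva, O. Granichin, O. Granichina, and A. Proskurnikov, "Convergence analysis of weighted SPSA-based consensus algorithm in distributed parameter estimation problem," *IFAC-PapersOnLine*, vol. 54, no. 7, pp. 126–131, 2021.

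[6] V. Erofeeva, O. Granichin, O. Granichina, A. Proskurnikov, and A. Sergeenko, "Weighted SPSA-based consensus algorithm for distributed cooperative target tracking," in *Proc. European Control Conf.*, 2021, pp. 1074–1079.

[7] A. K. Sahu, D. Jakovetic, D. Bajovic, and S. Kar, "Distributed zeroth order optimization over random networks: A Kiefer-Wolfowitz stochastic approximation approach," arXiv:1803.07844.

[8] A. Akhavan, M. Pontil, and A. B. Tsybakov, "Distributed zero-order optimization under adversarial noise," arXiv:2102.01121.

[9] W. Li and N. Huang, "A slow-fast stochastic framework for zeroth-order distributed time-varying optimization," arXiv:2607.14734.

[10] S. Yao, S. Xie, and T. Li, "Online distributed optimization with limited communication data rate, Part II: Zeroth-order optimization and dynamic probabilistic quantization," arXiv:2612.40260.

[11] W. Yu, G. Chen, M. Cao, and J. Kurths, "Second-order consensus for multiagent systems with directed topologies and nonlinear dynamics," *IEEE Trans. Syst., Man, Cybern. B*, vol. 40, pp. 881–891, 2010.

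[12] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, pp. 944–966, 2015.

[13] Y. Li and M. Yan, "On the linear convergence of two decentralized algorithms," arXiv:1906.07225.

[14] S. Xie and L. Guo, "Analysis of normalized least mean squares-based consensus adaptive filters under a general information condition," *SIAM J. Control Optim.*, vol. 56, pp. 3404–3431, 2018.

[15] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," arXiv:2110.09993.

## Appendix

*Proof of Theorem 1.* By the Cauchy–Schwarz inequality and Assumption 5, $\mathbb E(\deg_i^+(B_t))^2\le Q^2$. Both cost bounds follow, the second because the square of a maximum is at most the sum of the squares.

For random $n$-tuples of vectors or scalars, use the inner product $\langle\cdot,\cdot\rangle_*=\mathbb E\langle\cdot,\cdot\rangle_p$ and its norm $\|\cdot\|_*$. Let $\eta_k=\|\mathbf e_k\|_*$, so that $R_k\le\eta_k$. Fix $k$ and write
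$$\mathbf e=\mathbf e_{k-1},\qquad \eta=\eta_{k-1},\qquad \zeta=\|\mathbf e_\perp\|_*,\qquad \mathcal L=\mathcal L(B_{2k-1}).$$
By induction we may assume $\eta<\infty$. Algorithm (4) reads
$$\mathbf e_k=\mathbf e-\alpha(\gamma\mathcal L\mathbf e+\mathbf u),\qquad \mathbf u^i=\mathbf s_k^i-\gamma\mathbf w^i+\frac{\theta_{2k}-\theta_{2k-2}}\alpha, \tag{12}$$
where $\mathbf w^i=\sum_jb_{2k-1}^{i,j}\mathbf w_{2k-1}^{i,j}$.

Every function $f$ with an $M$-Lipschitz gradient satisfies
$$|f(\mathbf x+\mathbf z)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf z\rangle|\le\tfrac M2\|\mathbf z\|^2. \tag{13}$$
This applies to $F_t^i$ as well, since Assumptions 2 and 3 justify differentiation under the conditional expectation.

*Step 1: two inequalities for $\mathbf u$.* Put $t^+=2k$, $t^-=2k-1$, $\omega^\pm=\beta_k^\pm/\beta_k$, $\mathbf x^i=\widehat\theta_{2k-2}^i$ and $\mathbf K^i=\mathbf K_k^i(\Delta_k^i)$. Note that $\omega^++\omega^-=1$. Expanding both measurements at $\mathbf x^i$ by (13) gives
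$$\mathbf s_k^i=\big(a^i+\langle\mathbf g^i,\Delta_k^i\rangle\big)\mathbf K^i+\mathbf r^i,\qquad \|\mathbf r^i\|\le\tfrac12M\bar\beta\|\Delta_k^i\|^2\|\mathbf K^i\|, \tag{14}$$
where
$$a^i=\frac{\tilde v_k^i+f^i_{\xi_{2k}}(\mathbf x^i)-f^i_{\xi_{2k-1}}(\mathbf x^i)}{\beta_k},\qquad \mathbf g^i=\sum_\pm\omega^\pm\nabla f^i_{\xi_{t^\pm}}(\mathbf x^i).$$
Define also
$$\tilde{\mathbf g}^i=\sum_\pm\omega^\pm\nabla f^i_{\xi_{t^\pm}}(\theta_{t^\pm}+\mathbf e^i),\qquad A=\langle\mathbf e,\tilde{\mathbf g}\rangle_* .$$
The arguments of the gradients in $\tilde{\mathbf g}^i$ and $\mathbf g^i$ differ by $\theta_{t^\pm}-\theta_{2k-2}$, whose $L^2$ norm is at most $2\delta$. The triangle inequality and the indicated assumptions give
$$
\begin{aligned}
\|\mathbf g-\tilde{\mathbf g}\|_*&\le2M\delta\sqrt N&&\text{(Assumptions 2, 4)},\\
\|\tilde{\mathbf g}\|_*&\le M\eta+g_2\sqrt N&&\text{(Assumptions 2, 3)},\\
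\|a\|_*&\le\tilde\beta\big(\delta g_1\eta+(c_v+\delta g_0)\sqrt N\big)&&\text{(Assumptions 4, 6)},\\
\|\mathbf r\|_*&\le\tfrac12Mc_\Delta^3\bar\beta\sqrt N&&\text{(Assumption 8)},\\
\|\mathbf w\|_*&\le Q\sigma_w\sqrt{N/(n-1)}&&\text{(Assumptions 5, 7)}.
\end{aligned}
$$
The triple $(\mathbf e^i,a^i,\mathbf g^i)$ is independent of $\Delta_k^i$. Hence Assumption 8 yields
$$\langle\mathbf e,\mathbf s_k-\mathbf r\rangle_*=\langle\mathbf e,\mathbf g\rangle_*,\qquad \|\mathbf s_k-\mathbf r\|_*\le c_\Delta\|a\|_*+c_\Delta^2\|\mathbf g\|_* .$$
Also, $\langle\mathbf e,\mathbf w\rangle_*=0$ by Assumption 7, and the drift term of $\mathbf u$ has norm at most $2\delta\sqrt N/\alpha$. Adding these estimates gives
$$\langle\mathbf e,\mathbf u\rangle_*\ge A-c_2\eta,\qquad \|\mathbf u\|_*\le c_1\eta+c_3. \tag{15}$$

*Step 2: the losses and the disagreement together control the error.* We show that
$$\kappa\eta^2\le2A+\gamma\lambda(1-\tau)\zeta^2. \tag{16}$$
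For $t=t^\pm$, let $G_t^i(\mathbf z)=F_t^i(\theta_t+\mathbf z)-F_t^i(\theta_t)\ge0$. Both $\mathbf e$ and $\theta_t$ are $\mathcal F_{t-1}$-measurable, so
$$A=\sum_\pm\omega^\pm\,\mathbb E\sum_ip_i\langle\mathbf e^i,\nabla G^i_{t^\pm}(\mathbf e^i)\rangle. \tag{17}$$
Convexity gives $G_t^i(\mathbf e^i)\le\langle\mathbf e^i,\nabla G_t^i(\mathbf e^i)\rangle$. In particular, $A\ge0$.

Let $\mathbf m=\mathbf e^i-\mathbf e_\perp^i$ be the weighted mean of $\mathbf e$. Apply (13) to $G_t^i$ at $\mathbf e^i$ with the increments $\pm\mathbf e_\perp^i$, add the two upper bounds, and discard $G_t^i(\mathbf e^i+\mathbf e^i_\perp)\ge0$. This gives
$$G_t^i(\mathbf m)\le2G_t^i(\mathbf e^i)+M\|\mathbf e_\perp^i\|^2\le2\langle\mathbf e^i,\nabla G_t^i(\mathbf e^i)\rangle+M\|\mathbf e_\perp^i\|^2. \tag{18}$$
Since $p_i\ge1$, Assumption 9 implies $\sum_ip_iG_t^i(\mathbf m)\ge\rho\|\mathbf m\|^2$. Sum (18) with the weights $\omega^\pm p_i$ and take expectations. By (1) and (17),
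$$\frac\rho N(\eta^2-\zeta^2)\le2A+M\zeta^2,\qquad\text{that is,}\qquad \rho\eta^2\le2NA+(NM+\rho)\zeta^2 .$$
Multiplying by $\kappa/\rho$ and using $A\ge0$ proves (16).

*Step 3: one iteration.* The matrix $\mathcal L$ is independent of $\mathbf e$, and $\mathcal L\mathbf e=\mathcal L\mathbf e_\perp$. Thus (2) and (6) give
$$\langle\mathbf e,\mathcal L\mathbf e\rangle_*\ge\lambda\zeta^2,\qquad \|\mathcal L\mathbf e\|_*^2\le c_m\zeta^2 .$$
By (7), $0<\tau<1$. The reciprocals of $(1+\tau)/(2\tau)$ and $c_\tau$ sum to one, so Young's inequality gives
$$\|\gamma\mathcal L\mathbf e+\mathbf u\|_*^2\le\frac{1+\tau}{2\tau}\gamma^2c_m\zeta^2+c_\tau\|\mathbf u\|_*^2=\frac{\gamma\lambda(1+\tau)}\alpha\zeta^2+c_\tau\|\mathbf u\|_*^2 .$$
Now take the squared norm in (12) and use (15) and (16):
$$
\begin{aligned}
\eta_k^2&\le\eta^2-\alpha\big[2A+\gamma\lambda(1-\tau)\zeta^2\big]+2\alpha c_2\eta+\alpha^2c_\tau(c_1\eta+c_3)^2\\
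&\le(1-\alpha\mu)\eta^2+2\alpha h\eta+\alpha l .
\end{aligned}\tag{19}
$$

*Step 4: the recursion.* The number $\bar L>0$ satisfies $\mu\bar L^2=2h\bar L+l$ and $h/\bar L\le\mu/2$. Inserting $2\eta\le\eta^2/\bar L+\bar L$ into (19) gives
$$\eta_k^2-\bar L^2\le\chi\,(\eta_{k-1}^2-\bar L^2),\qquad \chi=1-\alpha\mu+\frac{\alpha h}{\bar L}\le1-\frac{\alpha\mu}2 .$$
Moreover $\chi>0$, because
$$\alpha\mu\le\alpha\gamma\lambda(1-\tau)=2\tau(1-\tau)\lambda^2/c_m\le\tfrac12 .$$
Iterating gives $\eta_k^2\le\bar L^2+\chi^k\eta_0^2$, which proves (8). □

*Proof of Theorem 2.* Fix $\nu$, and take $\beta$ small enough that $R(\nu,\beta)<\infty$. Formulas (12)–(15) use neither Assumption 9 nor (7). They show that every $R_k$ is finite, so the sequence $\{R_k\}$ is bounded.

Put $\mathbf z_k^i=\widehat\theta_{2k-2}^i-\theta_{2k}=\mathbf e_{k-1}^i+\nu$. In (14) we now have $a^i=0$ and $\mathbf g^i=\nabla\varphi^i(\mathbf z_k^i)$. Take expectations in (12) and sum with the weights $p_i$. The Laplacian term vanishes by the choice of $p$, leaving
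$$\sum_ip_i\,\mathbb E\nabla\varphi^i(\mathbf z_k^i)=\frac{N\nu}\alpha+\frac1\alpha\sum_ip_i\,\mathbb E(\mathbf e_{k-1}^i-\mathbf e_k^i)+O(\beta), \tag{20}$$
uniformly in $k$. The middle term on the right telescopes, so its average over $k=1,\dots,T$ tends to zero as $T\to\infty$.

For all $\mathbf x$ and $\mathbf z$, convexity, $\varphi^i\ge0$ and $\|\nabla\varphi^i(\mathbf z)\|\le M\|\mathbf z\|$ give
$$\varphi^i(\mathbf x)\ge\varphi^i(\mathbf z)+\langle\nabla\varphi^i(\mathbf z),\mathbf x-\mathbf z\rangle\ge\langle\nabla\varphi^i(\mathbf z),\mathbf x\rangle-M\|\mathbf z\|^2 .$$
Set $\mathbf z=\mathbf z_k^i$, sum with the weights $p_i$, take expectations, and average over $k\le T$. Since $p_i\le N$,
$$\sum_ip_i\mathbb E\|\mathbf z_k^i\|^2\le N\big(R_{k-1}+\sqrt n\|\nu\|\big)^2 .$$
Let $T\to\infty$ and then $\beta\to0$. By (20) and (9),
$$N\sum_i\varphi^i(\mathbf x)\ge\sum_ip_i\varphi^i(\mathbf x)\ge\frac N\alpha\langle\nu,\mathbf x\rangle-NM(C+\sqrt n)^2\|\nu\|^2 .$$
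This holds for every $\nu$. The choice $\nu=\mathbf x/\big(2\alpha M(C+\sqrt n)^2\big)$ gives $\sum_i\varphi^i(\mathbf x)\ge\rho\|\mathbf x\|^2$ with the stated $\rho$. □
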